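# The price of Mahalanobis Projection for the estimation of proportions under Label Shift

Claude

*Autonomous unpublished manuscript*

**Résumé.** Sous Label Shift, on peut estimer les proportions de $c$ classes par projection pour une métrique de Mahalanobis. Existe-t-il toujours une métrique qui rende cette projection minimax ? Nous supposons connus les embeddings des classes et la covariance d'un bruit gaussien, et la métrique est choisie avant d'observer la cible. La réponse est non : dans le pire cas, la meilleure métrique perd un facteur $c^{1/3}$, aux logarithmes près, sur le risque quadratique minimax. La minoration est établie pour $c$ assez grand et multiple de trois.

**Mots-clés.** Label Shift, Quantification, Risque minimax, Moindres carrés sous contraintes

**Abstract.** Under Label Shift, the proportions of $c$ classes can be estimated by projecting the mean embedding of the target onto the convex hull of the class embeddings, in a Mahalanobis metric. Is there always a metric that makes this projection minimax? We study the question for known class embeddings, Gaussian noise of known covariance, and a metric chosen before the target is seen. The two metrics proposed for this method can each lose a factor of order $c$ on the minimax squared error. We prove that some metric always loses at most $O(c^{1/3}\log^2c)$. The exponent is sharp: for $c$ a large multiple of three, there is a problem with minimax risk $O(c^{-1/3}\log^2c)$ on which every metric has risk at least $2/5$. This failure also occurs under i.i.d. sampling, for all embeddings at once.

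**Keywords.** Label Shift, Quantification Learning, Minimax risk, Constrained least squares

## 1 Introduction

Under **Label Shift**, the target distribution is a mixture of the class distributions of the source, and **quantification** is the problem of estimating the weights of that mixture. Dussap, Blanchard and Chérief-Abdellatif [5] observed that several quantifiers, among them Kernel Mean Matching [8] and a constrained form of BBSE [11], solve a least squares problem over the simplex. In [6] they insert an operator $M$ into this problem and choose the one that minimises an error bound. They also compare it with whitening. The two choices differ only in how an unconstrained estimate is brought back to the simplex, and no difference is observed in practice.

This raises a question about the risk itself: **is there always an $M$ for which Mahalanobis projection is as accurate as the best estimator, and if not, how much is lost?**

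For a prescribed metric, a good deal is known. Inverse-covariance projection can be worse than no projection [15]. Freyberger and Kappenberg [7], whose work is the closest to our question, exhibit this effect while studying a minimax choice of projection geometry under linear constraints. Least squares over a convex set can also miss the minimax rate by a polynomial factor [2, 3, 13, 16], and so can the Lasso on ill-conditioned designs [12]. Lower bounds against every change of basis in the Lasso are given in [10], for sparse recovery. On the positive side, Zhang [16] showed that over an $\ell_1$ ball, least squares combined with a suitable linear projection is minimax up to a logarithm for every design. The factor was sharpened in [18]. These last two results concern the prediction error, whereas quantification concerns the parameter.

We know of no earlier result that determines how far the best of *all* metrics can be from the minimax risk for the parameter. Our main contribution is to show that, in the Gaussian model below, this gap is $c^{1/3}$ up to logarithms. The upper bound holds for every quadratic loss and extends to sub-Gaussian noise. Both bounds extend to Open Set Label Shift under the orthogonality condition of [6]. The proofs are in the appendices.

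### 1.1 Notations

Let $c\ge2$, let $\Delta\subset\mathbb R^c$ be the simplex, with vertices $e_1,\dots,e_c$, and let $H=\{v\in\mathbb R^c:\sum_iv_i=0\}$. Operators on $H$ are identified with $c\times c$ matrices that vanish on constant vectors. The Euclidean norm is $\|\cdot\|$, and $P_E$ is the orthogonal projection onto $E$. The letter $K$ denotes absolute constants, and $a\lesssim b$ means $a\le Kb$.

The target is $\mathbb Q=\sum_i\alpha_i\mathbb P_i$ with $\alpha\in\Delta$, and $\hat{\mathbb Q}$ is the empirical distribution of $m$ target points. For an embedding $\Phi:\mathcal X\to\mathbb R^D$, write $\Phi(\mathbb P)=\mathbb E_{\mathbb P}\Phi$ and $V=[\Phi(\mathbb P_1),\dots,\Phi(\mathbb P_c)]$. We treat $V$ as known, which corresponds to an unlimited source sample. The observation is
$$y=\Phi(\hat{\mathbb Q})=V\alpha+\zeta .$$
For a known positive definite matrix $\Sigma$, we assume
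$$V\text{ is injective on }H,\tag{$\mathcal A_1$}$$
$$\mathbb E\,e^{\langle u,\zeta\rangle}\le e^{u^\top\Sigma u/2}\quad\text{for all }u.\tag{$\mathcal A_2$}$$

The *Gaussian model* is the case $\zeta\sim N(0,\Sigma)$. Here $\Sigma$ plays the role of $\Sigma_{\tilde\alpha}/m$ in [6], and it is held fixed as $\alpha$ varies. The loss is $\|v\|_L^2=\|Lv\|^2$ for a matrix $L$, with $L=I$ unless stated otherwise. The minimax risk of the Gaussian model is
$$R^*=\inf_f\sup_{\alpha\in\Delta}\mathbb E\|f(y)-\alpha\|_L^2 .$$
No guarantee that is uniform in $\alpha$ and rests only on $(\mathcal A_1)$ and $(\mathcal A_2)$ can be smaller than $R^*$.

## 2 Mahalanobis Projection

The estimator of [6] is
$$\hat\alpha_M=\operatorname*{argmin}_{a\in\Delta}\|M(Va-y)\|^2.\tag{$\mathcal{MP}$}$$
We call $M$ *admissible* if it does not depend on the target and $MV$ is injective on $H$, so that the minimiser is unique. We write $R(M)=\sup_{\alpha\in\Delta}\mathbb E\|\hat\alpha_M-\alpha\|_L^2$ for the risk in the Gaussian model.

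Let $C$ be the inverse on $H$ of $P_HV^\top\Sigma^{-1}VP_H$. Generalised least squares over the affine hull of $\Delta$ gives
$$Y=\alpha+\xi,\qquad \xi=CV^\top\Sigma^{-1}\zeta,$$
and $\xi\sim N(0,C)$ in the Gaussian model. Every positive definite $C$ on $H$ arises in this way, for instance from
$$V=I,\qquad\Sigma=C+\mathbf 1\mathbf 1^\top/c.\tag{1}$$

For $G$ positive definite on $H$, put
$$\Pi_G(Y)=\operatorname*{argmin}_{a\in\Delta}\,(Y-a)^\top G(Y-a).$$
This is the estimator $\hat\alpha_M$ for
$$M=G^{1/2}CV^\top\Sigma^{-1},\tag{2}$$
since then $M(y-Va)=G^{1/2}(Y-a)$.

### The two existing choices

Theorem 3.3 of [6] selects an operator $M_{\rm opt}$ whose metric is $\Sigma^{-1/2}(\Sigma^{-1/2}VV^\top\Sigma^{-1/2})^+\Sigma^{-1/2}$. For injective $V$, the criterion minimised there takes the value $\operatorname{Tr}(V^\top\Sigma^{-1}V)^{-1}$. The other choice is whitening, $M=\Sigma^{-1/2}$. In the model (1), the two give $\Pi_I(Y)$ and $\Pi_{C^{-1}}(Y)$ respectively.

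**Proposition 2.1.** *For every $c\ge 2$, there is a Gaussian model with $R(M_{\rm opt})\ge cR^*/K$, and one with $R(\Sigma^{-1/2})\ge cR^*/K$.*

The second example is the orthant computation of [7, 15], placed at a vertex of the simplex.

## 3 The best metric

Our first result shows that a loss of order $c$ can always be avoided.

**Theorem 3.1.** *Assume $(\mathcal A_1)$. For every $L$ and every $\varepsilon>0$, there is an operator $M$ of the form (2), depending only on $(V,\Sigma,L,\varepsilon)$, such that for every $\alpha\in\Delta$ and every noise satisfying $(\mathcal A_2)$,*
$$\mathbb E\|\hat\alpha_M-\alpha\|_L^2\le\min\Big\{\operatorname{Tr}(LCL^\top),\ Kc^{1/3}(\log c)^2\,R^*\Big\}+\varepsilon .$$

For injective $V$ we have $\operatorname{Tr}C\le\operatorname{Tr}(V^\top\Sigma^{-1}V)^{-1}$. The new operator therefore keeps the trace guarantee for which $M_{\rm opt}$ was designed, and adds a comparison with all estimators.

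The second result shows that the exponent cannot be lowered.

**Theorem 3.2.** *Let $c$ be a sufficiently large multiple of three. There is a positive definite $C$ on $H$ such that, in every Gaussian model with this matrix $C$:*

1. *$R^*\le Kc^{-1/3}(\log c)^2$;*
2. *for every admissible $M$, there is a class $k$ such that, when $\alpha=e_k$,*
$$\Pr\big((\hat\alpha_M)_k=0\big)\ge2/5 .$$

In the second statement the target consists entirely of one class, and the projection declares that class absent. In particular $R(M)\ge2/5$. For large multiples of three, the two theorems give
$$\frac{c^{1/3}}{K(\log c)^2}\ \le\ \sup_{V,\Sigma}\ \inf_{M\text{ admissible}}\frac{R(M)}{R^*}\ \le\ Kc^{1/3}(\log c)^2 .$$

The failure persists under actual sampling, and no change of embedding repairs it.

**Theorem 3.3.** *Let $c$ be as in Theorem 3.2, and let $m$ be large enough in terms of $c$. There are linearly independent distributions $\mathbb P_1,\dots,\mathbb P_c$ on $c$ points, depending on $m$, with the following properties for $m$ i.i.d. target points.*

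1. *Some estimator has risk at most $Kc^{-1/3}(\log c)^2$ at every $\alpha\in\Delta$.*
2. *For every embedding $\Phi$ into a Hilbert space and every admissible $M$, there is a class $k$ such that $\Pr((\hat\alpha_M)_k=0)\ge1/3$ when $\mathbb Q=\mathbb P_k$.*

This covers every kernel and every classifier that identify the proportions, provided that they are chosen without looking at the target.

The operator of Theorem 3.1 is obtained from a Lagrange multiplier, and we do not give a polynomial-time algorithm for it. Its benchmark is the Gaussian risk $R^*$, which may differ from the minimax risk of a given sampling model. The optimal power of $\log c$ is left open.

### Open Set Label Shift

Suppose that the target also contains a new class $\mathbb Q_0$, so that $y=\sum_{i=1}^c\alpha_i\Phi(\mathbb P_i)+\alpha_0\Phi(\mathbb Q_0)+\zeta$. The *soft* estimator of [6] solves $(\mathcal{MP})$ over $\{a\ge0,\ \sum_ia_i\le1\}$.

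**Corollary 3.4.** *Assume that the $\Phi(\mathbb P_i)$ are linearly independent, that $(\mathcal A_2)$ holds, and that $\Phi(\mathbb P_i)^\top\Sigma^{-1}\Phi(\mathbb Q_0)=0$ for all $i$. Let $R^*_{\rm soft}$ be the Gaussian minimax risk for $(\alpha_1,\dots,\alpha_c)$ when $\Phi(\mathbb Q_0)=0$. Then, for some $M$ not depending on $\mathbb Q_0$, the soft estimator has risk at most $Kc^{1/3}(\log c)^2R^*_{\rm soft}$.*

*If $c+1$ is a large multiple of three, there is such a Gaussian model in which both conclusions of Theorem 3.2 hold for the soft problem.*

## 4 A hard example

We now describe the model of Theorem 3.2. Write $c=3n$, and let $H_n$ be the space of vectors of $\mathbb R^n$ with sum zero. The construction uses three incoherent systems of vectors, in the spirit of Kashin's splitting [9]. An inequality like the following is used for Gaussian designs in [4].

**Lemma 4.1.** *For $n$ large, there are $n\times n$ matrices $F_1,F_2,F_3$, vanishing on constants and acting orthogonally on $H_n$, such that for $i\ne j$ and all $u,v\in\mathbb R^n$,*
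$$|\langle F_iu,F_jv\rangle|\le\mu\big(\|u\|_1\|v\|+\|u\|\|v\|_1\big),\qquad\mu=K\sqrt{\log n/n}.\tag{3}$$

Set
$$\ell=n^{-1/3}(\log n)^{-1/2},\qquad\sigma=n^{-2/3}\log n,\qquad\Psi=[\ell F_1,\ F_2,\ F_3].$$
Let $E=\operatorname{range}\Psi^\top\subset H$, let $\mathcal N=H\cap\ker\Psi$ be its orthogonal complement in $H$, and define
$$C=\sigma^2P_H+c^6P_{\mathcal N}.\tag{4}$$
Thus $\Psi\alpha$ is observed with noise of order $\sigma$, and almost nothing else is observed. The classes in $J=\{1,\dots,n\}$ are *faint*: their signal is multiplied by $\ell$.

Two successive projections reach the bound in part 1 of Theorem 3.2. Write vectors of $\mathbb R^c$ in three blocks, and compute
$$\check\alpha\in\operatorname*{argmin}_{a\in\Delta}\|\Psi(Y-a)\|,$$
$$\hat a\in\operatorname*{argmin}_{a\in\mathbb R^n,\ a\ge0,\ \sum a_i\le1}\big\|\Psi Y-F_2\check\alpha^{(2)}-F_3\check\alpha^{(3)}-\ell F_1a\big\| .$$
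The estimator is $f(Y)=(\hat a,\check\alpha^{(2)},\check\alpha^{(3)})$. The second step removes a preliminary fit of the other coordinates, as in the debiased Lasso [17].

The exponent can be understood informally as follows, ignoring logarithms. A single projection has one unit of mass to distribute. In the natural metric, it gains about $\ell^2$ by giving this mass to the true faint class, and about $\sigma$ by using it to fit noise. The same competition drives the examples of [2]. The two-step estimator has error $\sigma/\ell+1/(n\ell^2)$, and under the constraint $\ell^2\le\sigma$ this is smallest at $\ell=n^{-1/3}$. The main work is to show that no other metric escapes the competition.

## A Proof of Theorem 3.1

We use Anderson's inequality [1]: if $Z$ is a centred Gaussian vector and $\mathcal D$ is a symmetric convex Borel set, then $\Pr(Z+x\in\mathcal D)\le\Pr(Z\in\mathcal D)$ for every $x$.

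Put $X=C^{-1/2}$ on $H$. Call a random vector $g\in H$ *standard* if $\mathbb Ee^{\langle u,g\rangle}\le e^{\|u\|^2/2}$ for all $u$. By $(\mathcal A_2)$, the vector $X\xi$ is standard. A standard vector satisfies $\mathbb Egg^\top\preceq I$, and $\mathbb E\max_{j\le c}|\langle\theta_j,g\rangle|\le\sqrt{2\log 2c}$ for unit vectors $\theta_j$.

For a matrix $W$ with any number of columns, all in $H$, let $W_j$ be its rows and $\|W\|_{2,1}=\sum_j\|W_j\|$. Define
$$\Gamma=\sup\big\{\|LW\|_F^2:\ \|W\|_{2,1}\le1,\ \|XW\|_{\rm op}\le1\big\}.$$
By homogeneity,
$$\|LW\|_F^2\le\Gamma\max\big(\|W\|_{2,1},\|XW\|_{\rm op}\big)^2.\tag{5}$$

**Lemma A.1.** $\Gamma\le48(1+2\log24c)\,R^*$.

*Proof.* Take $W$ as in the definition of $\Gamma$, and choose $\theta\in\Delta$ with $\theta_j\ge\|W_j\|$ for all $j$. Let $\alpha=\theta+Wt$, where $t\sim N(0,s^2I)$ and $s^{-2}=2\log24c$. Then $\Pr(\alpha\notin\Delta)\le ce^{-1/(2s^2)}=1/24$.

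Let $y=V\alpha+\zeta$ with independent Gaussian noise. Given $y$, the vector $L\alpha$ is Gaussian with covariance
$$LW(s^{-2}I+W^\top X^2W)^{-1}W^\top L^\top,$$
whose trace $b$ is at least $\|LW\|_F^2/(1+s^{-2})$.

A centred Gaussian vector satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. The Anderson and Paley–Zygmund inequalities therefore give $\Pr(\|f(y)-\alpha\|_L^2\ge b/2)\ge1/12$ for every estimator $f$. The maximal risk of $f$ over $\Delta$ is then at least
$$\mathbb E\big[\|f(y)-\alpha\|_L^2\,\mathbf 1_{\alpha\in\Delta}\big]\ge\frac b2\Big(\frac1{12}-\frac1{24}\Big)=\frac b{48}.\qquad\square$$

The next lemma is the core of the proof. It bounds any random error that satisfies, on average, the first-order inequality of least squares for all metrics at once.

**Lemma A.2.** *Let $(v,g)$ be a random pair with $v\in H$, $\|v\|_1\le2$ and $g$ standard. Put $x=Xv$, and suppose that*
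$$\mathbb E\langle u,x\rangle^2\le\mathbb E\langle u,x\rangle\langle u,g\rangle\quad\text{for all }u\in H.\tag{6}$$
*Then $\rho^2:=\mathbb E\|v\|_L^2$ satisfies $\rho^2\le\operatorname{Tr}(LCL^\top)$ and $\rho^2\lesssim c^{1/3}(\log c)\,\Gamma$.*

*Proof.* **Step 1: first consequences of (6).** Let $S=\mathbb Exx^\top$, $U=\mathbb Evg^\top$ and $T=XU$. By (6) and Cauchy–Schwarz, $S\preceq I$. Hence $\mathbb Evv^\top\preceq C$, which proves the first claim. It also follows that $\|T\|_{\rm op}\le1$.

Choose unit vectors $\theta_j$ with $\langle\theta_j,U_j\rangle=\|U_j\|$. Then
$$\|U\|_{2,1}=\mathbb E\sum_jv_j\langle\theta_j,g\rangle\le\kappa:=2\sqrt{2\log2c},$$
and (5) gives
$$\|LU\|_F^2\le\kappa^2\Gamma.\tag{7}$$

Let $e$ be a unit vector with $q^2=\mathbb E\langle e,Lv\rangle^2>0$, and put $w=\mathbb E[\langle e,Lv\rangle v]/q$. Then $\|w\|_1\le2$, $\|Xw\|\le1$ and $\langle e,Lw\rangle=q$. Applying (5) to the single column $w$ gives
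$$\|L\,\mathbb E[vv^\top]L^\top\|_{\rm op}\le4\Gamma.\tag{8}$$

Set $k=\lceil(2c)^{1/3}\rceil$. We may assume $\rho^2>2k\Gamma$, since otherwise there is nothing to prove.

**Step 2: cancelling most of the signal of $v$.** By (6), the symmetric part of $T$ dominates $S$. Hence $T+I/k$ is invertible on $H$. Put $h=(T+I/k)^{-1}x$, so that
$$X(v-Uh)=x-Th=h/k.$$
For $u\in H$ and $u'=(T^\top+I/k)^{-1}u$,
$$\mathbb E\langle u,h\rangle^2=\langle u',Su'\rangle\le\langle u',T^\top u'\rangle=\langle u',u\rangle-\frac{\|u'\|^2}k\le\frac k4\|u\|^2 .$$

**Step 3: normalisation.** Let $\omega=(1+\|v\|_L^2/\rho^2)^{1/2}$, so that $\omega\ge1$ and $\mathbb E\omega^2=2$. Let $(\tilde v,\tilde h)$ have the law of $(v,h)/\omega$ under the probability with density $\omega^2/2$. This halves all second moments. Moreover,
$$\|\tilde v\|_1\le2,\qquad\|\tilde v\|_L\le\rho,\qquad X(\tilde v-U\tilde h)=\tilde h/k,\qquad\mathbb E\tilde h\tilde h^\top\preceq\tfrac k8I.$$

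**Step 4: independent copies.** Take $k$ independent copies of $(\tilde v,\tilde h)$, and use them as the columns of two matrices $Z_v$ and $Z_h$. Put $W=(Z_v-UZ_h)/k$. Then $XW=Z_h/k^2$, and
$$\mathbb E\|XW\|_F^2\le\frac c{8k^2}\le\frac k{16}.$$
This is where $k^3\ge2c$ is used. Let $P$ be the spectral projection of $(XW)^\top XW$ onto its eigenvalues at most $1$. Then $\|XWP\|_{\rm op}\le1$ and $\mathbb E\operatorname{rank}(I-P)\le k/16$.

The Gram matrix $\Omega=(LZ_v)^\top LZ_v$ has $\mathbb E\operatorname{Tr}\Omega=k\rho^2/2$. We bound its diagonal entries using $\|\tilde v\|_L\le\rho$, and its other entries using independence and (8):
$$\mathbb E\|\Omega\|_F^2\le k\,\frac{\rho^4}2+k^2\cdot2\Gamma\cdot\frac{\rho^2}2\le k\rho^4.$$
By Cauchy–Schwarz, $\mathbb E\operatorname{Tr}(\Omega(I-P))\le(k\rho^4\cdot k/16)^{1/2}=k\rho^2/4$. Therefore
$$\mathbb E\|LZ_vP/k\|_F^2\ge\frac{\rho^2}{4k}.\tag{9}$$

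We now bound the same quantity from above, using $Z_vP/k=WP+UZ_hP/k$. By (7),
$$\mathbb E\|LUZ_hP/k\|_F^2\le\|LU\|_F^2/8\le\kappa^2\Gamma/8.$$
Next, $\|WP\|_{2,1}\le\|W\|_{2,1}\le2+\sum_j\|U_jZ_h\|/k$. By Minkowski's inequality, the right-hand side has $L^2$ norm at most $2+\kappa/\sqrt8\le\kappa$. So (5) gives $\mathbb E\|LWP\|_F^2\le(1+\kappa^2)\Gamma$. Comparing with (9),
$$\frac{\rho^2}{4k}\le2\Big(1+\kappa^2+\frac{\kappa^2}8\Big)\Gamma\le3\kappa^2\Gamma.\qquad\square$$

*Proof of Theorem 3.1.* Consider all laws of pairs $(v,g)$ with $v\in H$, $\|v\|_1\le2$ and $g$ standard, without imposing (6). To each law associate the number $\mathbb E\|v\|_L^2$ and the symmetric part of $\mathbb E[x(g-x)^\top]$, where $x=Xv$. The laws are closed under mixtures, so these pairs form a convex set in a finite-dimensional space.

Condition (6) says that the matrix component is positive semidefinite. Let $\rho_*^2$ be the supremum of the first component under this constraint. The constraint is strictly feasible on $H$: take $g\sim N(0,P_H)$ and $x=sg\mathbf 1_{\|g\|\le1}$ with $s>0$ small. By Lagrange duality, there is $A\succeq0$ on $H$ such that
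$$\mathbb E\|v\|_L^2+\mathbb E\,x^\top A(g-x)\le\rho_*^2\quad\text{for all these laws}.\tag{10}$$

Put $G=X(A+\eta I)X$ with $\eta=4\varepsilon/c$. Fix $\alpha\in\Delta$ and a noise satisfying $(\mathcal A_2)$, and take $v=\Pi_G(Y)-\alpha$ and $g=X\xi$. The first-order condition of the projection gives $v^\top G(\xi-v)\ge0$, that is, $x^\top(A+\eta I)(g-x)\ge0$. With (10),
$$\mathbb E\|v\|_L^2\le\rho_*^2+\eta\,\mathbb E\langle x,g-x\rangle\le\rho_*^2+\frac\eta4\mathbb E\|g\|^2\le\rho_*^2+\varepsilon.$$
Lemmas A.2 and A.1 bound $\rho_*^2$ as required. $\square$

## B Proof of Theorem 3.2

### B.1 Proof of Lemma 4.1

Take the $F_i$ independent and Haar distributed on the orthogonal group of $H_n$. For $i\ne j$ and fixed unit vectors $u,v$, concentration on the sphere gives
$$\Pr(|\langle F_iu,F_jv\rangle|>t)\le2e^{-(n-1)t^2/2}.$$
Take $1/4$-nets of the unit spheres of all coordinate subspaces of dimensions $p$ and $q$. They provide at most $(9n)^{p+q}$ pairs $(u,v)$. A union bound over these pairs, over $p,q$ and over $i,j$ shows that, with positive probability,
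$$|\langle F_iu,F_jv\rangle|\lesssim\sqrt{(p+q)\log n/n}\ \|u\|\|v\|$$
for all $p,q$, all $p$-sparse $u$ and all $q$-sparse $v$.

For a general $u\neq0$, put $p=\lceil\|u\|_1^2/\|u\|^2\rceil$. Sort the coordinates by decreasing magnitude and cut them into blocks of size $p$. The Euclidean norms of the blocks sum to at most $\|u\|+\|u\|_1/\sqrt p\le2\|u\|$. Do the same for $v$, and sum over pairs of blocks. Since $\sqrt{p+q}\le\sqrt2\,(\|u\|_1/\|u\|+\|v\|_1/\|v\|)$, this gives (3). $\square$

### B.2 The risk of the two-step estimator

Put $\nu(\xi)=\max_{i\le3}\|F_i^\top\Psi\xi\|_\infty$. Let $v=\check\alpha-\alpha$ and $t^2=\ell^2\|v^{(1)}\|^2+\|v^{(2)}\|^2+\|v^{(3)}\|^2$. Since $\|v\|_1\le2$, the first-order condition gives
$$\|\Psi v\|^2\le\langle\Psi v,\Psi\xi\rangle\le2\nu.$$
For every $u\in\mathbb R^n$ we have $\|F_iu\|^2\ge\|u\|^2-\|u\|_1^2/n$. Expanding the square and using (3), we get $\|\Psi v\|^2\ge t^2-4/n-6\mu t$. Hence $t^2\lesssim\nu+\mu^2$.

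Now let $u=\hat a-\alpha^{(1)}$, so that $\|u\|_1\le2$. The first-order condition of the second step and (3) give
$$\ell\big(\|u\|^2-4/n\big)\le\big\langle F_1u,\ \Psi\xi-F_2v^{(2)}-F_3v^{(3)}\big\rangle\le2\nu+3\mu t+2\mu\|u\|.$$
Consequently, for every $\alpha$ and every value of $\xi$,
$$\|f(Y)-\alpha\|^2\le\|u\|^2+t^2\lesssim\frac{\nu(\xi)}\ell+\frac{\mu^2}{\ell^2}.\tag{11}$$

Since $\Psi P_{\mathcal N}=0$, each coordinate of $F_i^\top\Psi\xi$ is centred Gaussian with variance at most $3\sigma^2$. Thus $\mathbb E\nu\lesssim\sigma\sqrt{\log n}$, and both terms of (11) have expectation $O(n^{-1/3}\log^2n)$. This proves part 1. $\square$

### B.3 Every metric fails

Fix an admissible $M$. All estimates below are uniform in $M$, and $n$ is large. The idea is to compare the projections obtained with the noise and with its opposite, and to show that few faint classes can be detected in both cases.

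**Step 0: reduction.** Put $G=P_HV^\top M^\top MVP_H$. Completing the square shows that $\hat\alpha_M=\Pi_G(\alpha+\xi_M)$, where $\xi_M=G^{-1}V^\top M^\top M\zeta$. A direct computation gives $\mathbb E\,\xi_M\xi^\top=C$, so $\xi_M-\xi$ is independent of $\xi$. By (4), we can write, in law,
$$\xi_M=\sigma g+c^3P_{\mathcal N}g'+\xi'',$$
where $g,g'\sim N(0,P_H)$, the vector $\xi''$ is centred Gaussian, and the three are independent.

For $j\in J$ and a sign $s\in\{+,-\}$, define
$$a^{j,s}=\Pi_G(e_j+s\xi_M),\qquad\delta^{j,s}=a^{j,s}-e_j,$$
$$z^{j,s}=G(s\xi_M-\delta^{j,s}),\qquad\lambda^{j,s}=\max_iz_i^{j,s}.$$
Optimality means that $a^{j,s}$ maximises $\langle z^{j,s},\cdot\rangle$ over $\Delta$. Since also $z^{j,s}\in H$, we have
$$a_i^{j,s}>0\ \Rightarrow\ z_i^{j,s}=\lambda^{j,s},\qquad\|z^{j,s}\|_1\le2c\lambda^{j,s}.\tag{12}$$
Note also that $\|\delta^{j,s}\|_1\le2$ and $\|\delta^{j,s}\|\le\sqrt2$.

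**Step 1: a scale for $G$.** For $\tau>0$, let $B=G(G+\tau I)^{-1}$ on $H$, so that $0\preceq B\preceq I$. This matrix is continuous in $\tau$. It tends to $P_H$ as $\tau\to0$ and to $0$ as $\tau\to\infty$. With $t_0=20\sqrt{\log c}/\sigma$, we can therefore fix a deterministic $\tau$ such that
$$\max\big(\operatorname{Tr}B/t_0,\ c^2\|BP_{\mathcal N}\|_{\rm op}\big)=1.\tag{13}$$

For $w\in E$, the restriction $w_J$ of $w$ to the faint classes satisfies $\|w_J\|\le\ell\|w\|$. Splitting $P_He_k$ along $E$ and $\mathcal N$ gives
$$\sum_{k\in J}B_{kk}\le2\ell^2\operatorname{Tr}B+2nc^{-2}\lesssim(\log n)^{-3/2}.$$
Hence there is a deterministic set $J'\subset J$ with $|J'|\ge n/2$ and
$$B_{kk}\le\beta:=Kn^{-1}(\log n)^{-3/2}\qquad(k\in J').\tag{14}$$

**Step 2: the multipliers are large.** We claim that, with probability $1-o(1)$,
$$\lambda^{j,s}>\tau/c\quad\text{for all }j,s.\tag{15}$$
On $H$ we have $BG^{-1}=(I-B)/\tau$, so $sB\xi_M=B\delta^{j,s}+(I-B)z^{j,s}/\tau$. If (15) fails, then by (12) the vector $B\xi_M$ belongs to
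$$\mathcal D=\{Bp+(I-B)q:\ p,q\in H,\ \|p\|_1\le2,\ \|q\|_1\le2\}.$$
This set is symmetric, convex and contained in the ball of radius $4$. By Anderson's inequality, $\Pr(B\xi_M\in\mathcal D)$ is bounded both by $\Pr(c^3BP_{\mathcal N}g'\in\mathcal D)$ and by $\Pr(\sigma Bg\in\mathcal D)$. By (13), one of the following cases holds.

* $\|BP_{\mathcal N}\|_{\rm op}=c^{-2}$. Then $c^3BP_{\mathcal N}g'$ has standard deviation $c$ in some direction, so the first probability is at most $4/c$.
* $\operatorname{Tr}B=t_0$. Taking the inner product with $g$, the event $\sigma Bg\in\mathcal D$ implies
$$\sigma g^\top Bg\le2\|Bg\|_\infty+2\|(I-B)g\|_\infty.$$
The right-hand side is at most $8\sqrt{\log c}$ with probability at least $1-4/c$. The variable $g^\top Bg$ has mean $t_0$ and variance at most $2t_0$. So the left-hand side is at least $10\sqrt{\log c}$ with probability at least $1-8/t_0$.

This proves the claim. In Steps 3 to 5 we work on the event (15).

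**Step 3: a deterministic estimate.** Suppose that $w=G\delta$ with $\delta\in H$ and $\|\delta\|\le3$, and that $\|w\|_1\le4c\lambda$ for some $\lambda\ge\tau/c$. Then
$$\|w\|\le10\mu c\lambda,\qquad\|w_J\|\le6\ell\mu c\lambda.\tag{16}$$

Indeed, $w=B(w+\tau\delta)$, so (13) gives $\|P_{\mathcal N}w\|\le c^{-2}(4c\lambda+3c\lambda)=7\lambda/c$. In particular $\|P_Ew\|_1\le5c\lambda$. Write $P_Ew=\Psi^\top\eta$ with $\eta\in H_n$, and apply (3) to $F_2^\top\eta$ and $F_3^\top\eta$:
$$\|\eta\|^2=\langle F_2F_2^\top\eta,F_3F_3^\top\eta\rangle\le\mu\|\eta\|\,\|P_Ew\|_1.$$
Thus $\|\eta\|\le5\mu c\lambda$. Since $\|P_Ew\|\le\sqrt3\|\eta\|$ and $\|(P_Ew)_J\|=\ell\|\eta\|$, the bounds (16) follow.

**Step 4: the true class hardly changes its own gradient coordinate.** For each sign $s$, let $j(s)$ minimise $\lambda^{j,s}$ over $J'$. Write $z^s=z^{j(s),s}$ and $\lambda^s=\lambda^{j(s),s}$. We show that
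$$k\in J',\quad a_k^{k,s}>0\quad\Longrightarrow\quad z_k^s\ge\lambda^s/2.\tag{17}$$

Put $j=j(s)$, $\lambda=\lambda^{k,s}\ge\lambda^s$ and $w=z^{k,s}-z^s=G(\delta^{j,s}-\delta^{k,s})$. By (12) and (15), Step 3 applies to $w$. The two optimality conditions give $\langle w,a^{k,s}-a^{j,s}\rangle\ge0$, and hence
$$\langle w,G^{-1}w\rangle=\langle w,a^{j,s}-a^{k,s}\rangle+w_k-w_j\le w_k-w_j.$$
Let $b=\max(|w_j|,|w_k|)$. On $H$ we have $B^{-1}=I+\tau G^{-1}$. By Cauchy–Schwarz, (14) and (16),
$$b^2\le\beta\langle w,B^{-1}w\rangle\le\beta\big(\|w\|^2+2\tau b\big)\le100\beta\mu^2c^2\lambda^2+2\beta c\lambda b.$$
Both $\beta\mu^2c^2=O((\log n)^{-1/2})$ and $\beta c$ tend to zero, so $b\le\lambda/2$. If $a_k^{k,s}>0$, then $z_k^{k,s}=\lambda$ by (12). Therefore $z_k^s\ge\lambda/2$, which proves (17).

**Step 5: reversing the noise.** The noise cancels in the sum
$$w=z^++z^-=-G\big(\delta^{j(+),+}+\delta^{j(-),-}\big).$$
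So Step 3 applies to $w$ with $\lambda=\lambda^++\lambda^-$. If $k\in J'$ satisfies $a_k^{k,s}>0$ for both signs, then $w_k\ge\lambda/2$ by (17). By (16), the number of such $k$ is at most
$$4\|w_J\|^2/\lambda^2\le144\ell^2\mu^2c^2\lesssim n^{1/3}.$$
Thus, with probability $1-o(1)$,
$$\sum_{k\in J'}\Big(\mathbf 1\{a_k^{k,+}>0\}+\mathbf 1\{a_k^{k,-}>0\}\Big)\le|J'|+Kn^{1/3}.$$
Since $\xi_M$ and $-\xi_M$ have the same law, taking expectations gives
$$\frac1{|J'|}\sum_{k\in J'}\Pr\big(a_k^{k,+}>0\big)\le\frac12+o(1).$$
For large $n$, some $k\in J'$ therefore satisfies $\Pr(a_k^{k,+}=0)\ge2/5$. This proves part 2. $\square$

## C Remaining proofs

### Proof of Theorem 3.3

Take $C$ from (4), and define vectors indexed by $\mathcal X=\{1,\dots,c\}$ by
$$\mathbb P_i=\mathbf 1/c+(mc)^{-1/2}C^{-1/2}e_i.$$
They are linearly independent, and they are probability vectors for large $m$. Let $\hat q$ be the vector of empirical target frequencies, and put
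$$Y_m=\mathbf 1/c+\sqrt{mc}\,C^{1/2}\hat q=\alpha+\xi_m.$$
The covariance of a single one-hot observation tends to $P_H/c$, uniformly in $\alpha$. By the central limit theorem for triangular arrays, $\xi_m$ converges in law to $N(0,C)$ along every sequence of values of $\alpha$. Its second moments are bounded, so $\mathbb E\nu(\xi_m)\to\mathbb E\nu(\xi)$ uniformly in $\alpha$. Part 1 follows by applying (11) to $f(Y_m)$.

For part 2, regard $\Phi$ as the linear map with columns $\Phi(x)$, $x\in\mathcal X$. For $a\in\Delta$,
$$\Phi(\hat{\mathbb Q})-Va=(mc)^{-1/2}\,\Phi\,C^{-1/2}(Y_m-a).$$
Hence $\hat\alpha_M=\Pi_G(Y_m)$ for some positive definite $G$ on $H$.

The set of $Y$ for which $\Pi_G(Y)$ has a prescribed support is convex. Indeed, it is the sum of a relatively open face of $\Delta$ and the image under $G^{-1}$ of the normal cone of that face. So $\{Y:\Pi_G(Y)_k=0\}$ is a disjoint union of at most $2^c$ convex sets.

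Weak convergence to a nondegenerate Gaussian law is uniform over convex Borel sets [14]. Therefore $\Pr(\Pi_G(e_k+\xi_m)_k=0)$ converges to its Gaussian value, uniformly in $G$ and $k$. By (2) and Theorem 3.2, for each $G$ that value is at least $2/5$ for some $k$. $\square$

### Proof of Corollary 3.4

Following [5], add a zero column to $V$. The soft problem becomes $(\mathcal{MP})$ with $c+1$ classes, and $(\mathcal A_1)$ holds. Apply Theorem 3.1 with the matrix $L$ that deletes the added coordinate and with $\varepsilon=R^*_{\rm soft}>0$. By the orthogonality assumption, the operator (2) annihilates $\Phi(\mathbb Q_0)$, so the new class does not affect the estimator.

For the second statement, take the model of Theorem 3.2 with $c+1$ classes, and subtract the last column of $V$ from every column. This leaves $C$ unchanged and makes the last class the added one. That class is not faint, so the class $k$ found in Appendix B.3 is one of the $c$ known classes. $\square$

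### Proof of Proposition 2.1

Both examples use the model (1).

For $M_{\rm opt}$, let $u_i=i-(c+1)/2$, so that $u\in H$ and $\|u\|^2\lesssim\|u\|_1^2/c$. Take $C=c^{-2}P_H+s^2uu^\top$. As $s\to\infty$, the projection $\Pi_I(Y)$ equals $e_1$ or $e_c$, each with probability tending to $1/2$. Its risk at $e_1$ therefore tends to $1$.

Now consider the estimator that minimises $\|P_{u^\perp}(Y-a)\|$ over $\Delta$. Write its error as $v'+tu$ with $v'\perp u$. Then $\mathbb E\|v'\|^2\le\mathbb E\|P_{u^\perp}\xi\|^2\le1/c$, and $|t|\,\|u\|_1\le2+\sqrt c\,\|v'\|$. Hence $R^*\lesssim1/c$ for every $s$.

For whitening, let $C$ be the covariance of $s(\gamma_1,\dots,\gamma_{c-1},-\sum_i\gamma_i)$, where the $\gamma_i$ are independent standard Gaussian variables. Then $R^*\le\operatorname{Tr}C=2(c-1)s^2$. At $\alpha=e_c$, the first $c-1$ coordinates of $\Pi_{C^{-1}}(Y)$ are $s(\gamma_i)_+$ whenever these sum to at most one. Keeping only the error in the last coordinate, Fatou's lemma gives
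$$\liminf_{s\to0}\frac{R(\Sigma^{-1/2})}{s^2}\ge\mathbb E\Big(\sum_i(\gamma_i)_+\Big)^2\ge\frac{(c-1)^2}{2\pi}.\qquad\square$$
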